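# Rounded Local Enumeration (TnRLE): The Optimal Error of Tensor Network Structure Search under Discrete Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor network structure search (TN-SS) minimizes an expensive objective over integer ranks and graphs. Li et al. (2023) proved that, for a known graph with $K$ edges, a neighborhood contains a point that contracts the optimality gap by $1-\theta$, up to an additive $7K/8$. Iterating gives the limiting error $7K/(8\theta)$, provided that such points can be found. We prove a stronger theorem from weaker assumptions, and an explicit algorithm, TnRLE, attains it. The additive term is zero under the original smoothness condition and at most $\beta_1\sqrt K$ for convex $\beta_1$-Lipschitz objectives. It is $(\beta-\alpha)K/4$ for $\alpha$-strongly convex objectives with second differences at most $\beta$. In no case does it accumulate. The order $\sqrt K$ and the constant $1/4$ are optimal, since improving either requires $e^{\Omega(K)}$ evaluations. We also determine the optimal error when the topology is unknown.

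## 1. Introduction

Using a tensor network (TN) requires choosing its graph and ranks, and evaluating one choice means fitting a whole model. Local methods such as TNLS (Li et al., 2022) and TnALE (Li et al., 2023) therefore inspect only a few neighbors of the current structure.

The convergence theorem of Li et al. (2023) leaves three questions open. (1) How much of its additive error is necessary? (2) Can the promised point be found with few evaluations, without assuming a low-rank landscape? (3) What happens when the optimal graph is unknown?

We answer them in terms of a parameter $\rho$, the curvature of the non-separable part of the objective. Our contributions are the following.

- We replace both the one-step error $7K/8$ and the limiting error $7K/(8\theta)$ by $\min\{\rho K/4,\ \beta_1\sqrt K\}$, attained by an explicit algorithm (Theorem 4.3). The original assumptions force $\rho=0$.
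- We drop the requirement that the graph be known. With $L$ possible edges and an optimum of total rank at most $M\le L/2$, the error is $\rho M(1-M/L)$ (Theorem 4.5).
- We prove exponential lower bounds that match $\rho K/4$ and $\rho M(1-M/L)$ including the constants, and $\beta_1\sqrt K$ in order (Theorem 4.8).

### 1.1. Related Works

**Guarantees for TN-SS.** The closest result is Theorem 4.5 of Li et al. (2023), and we know of no later improvement of it. Wang et al. (2026) analyze a continuous relaxation and prove convergence to critical points. Baba and Owhadi (2026) show that selecting a tree can require exponentially many cut spectra. Both work in models different from ours.

**Optimization with rounded iterates.** TnRLE combines randomized proximal coordinate descent (Nesterov, 2012; Richtárik and Takáč, 2014) with randomized rounding (Raghavan and Thompson, 1987). Its potential is a lattice version of those in Nesterov (2012) and Lu and Xiao (2015).

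H. Li et al. (2017) proved an error of order $\sqrt K$ for gradient descent with stochastic rounding, and our Lipschitz bound borrows their variance estimate. Their result uses gradients of a continuous function and concerns a fractional average of the iterates. Baes et al. (2012) treat strongly convex integer minimization through quadratic integer subproblems. Here only values at lattice points are available.

**Evaluation lower bounds.** Hiding a random set inside a symmetric function is a technique of Feige et al. (2011). Our task is to do this within the convexity class of Li et al. (2023) without losing a constant factor.

## 2. Preliminaries

This section fixes notation and recalls the theorem to be improved.

### 2.1. Notations

We write $\mathbb Z_+$ for the positive integers, $\|\cdot\|$ for the Euclidean norm, and $B_\infty(x,r)$ for the closed $\ell_\infty$-ball. A *box* is a product of finite integer intervals. For every integer $k$, let $\binom k2=k(k-1)/2\ge0$.

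The *finite gradient* $\Delta f$ has entries $\Delta_if(x)=f(x+e_i)-f(x)$, and $\Delta_i^2=\Delta_i\Delta_i$. Put

$$D_f(x,y)=f(y)-f(x)-\langle\Delta f(x),y-x\rangle,\qquad Q(d)=\sum_i\binom{d_i}2 .$$

The conditions of Li et al. (2023, Definitions 4.2 and 4.3) then read as follows, for all $x,y$:

- **(C)** *$\alpha$-strong convexity:* $D_f(x,y)\ge\alpha Q(y-x)$. For lattice functions, *convex* always means (C) with $\alpha=0$.
- **(L)** *Lipschitz continuity:* $|f(x)-f(y)|\le\beta_1\|x-y\|$.
- **(S)** *Smoothness:* $\frac{\beta_2}2\|\cdot\|^2-f$ is convex, that is, $D_f(x,y)\le\beta_2Q(y-x)$.

### 2.2. Tensor Network Structure Search

A structure on $N$ vertices is a vector in $\mathbb Z_{\ge0}^L$, where $L=N(N-1)/2$ and a zero marks an absent edge. A graph with $K$ edges is a map $p$ that places a rank vector on those edges. TN-SS is the problem

$$\min_{p\in\mathbb P,\ x\in\mathbb Z_+^K}f(p(x)).\tag{1}$$

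When the optimal graph $p^*$ is known, we write $f$ for $f\circ p^*:\mathbb Z_{\ge0}^K\to\mathbb R$, which inherits (C), (L) and (S). We let $x^*$ be a minimizer over $\mathbb Z_+^K$ and put $\operatorname{gap}(x)=f(x)-f(x^*)$.

### 2.3. TnALE and Its Convergence Theorem

TnALE visits the ranks in turn and replaces each by its best value within an integer radius $r$.

**Theorem 2.1 (Li et al., 2023, Theorem 4.5).** *Assume (C), (L), (S) and $\|\Delta f(x^*)-\frac{\beta_2}2\mathbf 1\|\le\gamma$, where $0\le\gamma<\alpha\le\beta_1\le\beta_2\le1$. Let $p^*$ be known, $\|x-x^*\|_\infty\le c$, $\theta\in[0,1]$ and $r\ge\theta c+\frac12$. Then some $y\in B_\infty(x,r)$ satisfies*

$$\operatorname{gap}(y)\le(1-\theta)\operatorname{gap}(x)+\tfrac78K .$$

On the whole orthant these hypotheses are inconsistent. Indeed, (C) with $y=x+2e_i$ gives $\Delta_i^2f\ge\alpha>0$, whereas (L) bounds $\Delta_if$.

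There are two natural repairs. One drops (L). The other keeps only convexity and (L), on which the estimate in their proof rests. We improve the theorem under both.

## 3. TnRLE: Local Enumeration with Rounding

TnRLE has parameters $\alpha,\rho,\tau\ge0$. At a point $y$ and a coordinate $i$, consider the fiber $h(k)=f(y+ke_i)-f(y)$ for integers $k\ge-y_i$. Its *flattened fiber* $s=s_{y,i}$ is defined by

$$s(0)=0,\qquad s(1)=h(1),\qquad\Delta^2s(k)=\max\{\alpha,\ \Delta^2h(k)-\rho\}.\tag{2}$$

We extend $s$ by linear interpolation to a convex function on $[-y_i,\infty)$.

> **Algorithm 1 (TnRLE).**
> **Input:** a box $B=\prod_i\{l_i,\dots,l_i'\}$, a point $x\in B$, and a number of sweeps $n$.
> Set $y=x$ and repeat $nK$ times:
> 1. Choose a coordinate $i$ uniformly at random.
> 2. Let $t$ be the smallest minimizer of $s_{y,i}(t)+\tau t+\frac\rho2t^2$ on the real interval $J=[l_i-y_i,\ l_i'-y_i]$.
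> 3. Draw $\xi\in\{\lfloor t\rfloor,\lceil t\rceil\}$ with mean $t$, and replace $y$ by $y+\xi e_i$.
>
> **Output:** the iterate $y_n$ with the smallest objective, the initial point included.

**Remark 3.1 (relation to TnALE).** Under Assumption 4.1 below with $\rho=\tau=0$, we have $s=h$, so an update is ordinary enumeration. For $\rho>0$ an update may increase $f$. Proposition 4.9 explains why this is needed.

**Remark 3.2 (evaluations per update).** If $B$ has at most $I$ values per coordinate, an update costs at most $I+1$ evaluations. If $\Delta_i^2f\le\alpha+\rho$ is known, then $s(k)=kh(1)+\alpha\binom k2$, and an update costs two evaluations whatever the size of $B$.

## 4. Theoretical Results

We first bound the error of TnRLE, and then show that a smaller error requires exponentially many evaluations. All proofs are in Appendix A.

### 4.1. Analysis of Descent Steps

**Assumption 4.1 ($\rho$-coupling).** There is a decomposition $f(x)=g(x)+\sum_ia_i(x_i)$ in which $g$ is convex, $\Delta_i^2g\le\rho$, and $\Delta^2a_i\ge\alpha\ge0$ for every $i$.

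The algorithm uses $\alpha$ and $\rho$ but does not know the decomposition. The curvature of the $a_i$ may be arbitrarily large.

Examples of convex $g$ are sums of terms $\chi(\sum_{i\in A}x_i)$, with arbitrary sets $A$ and convex univariate $\chi$. For such a term, (C) reduces to the convexity of $\chi$.

**Lemma 4.2 (scope of the assumption).** *Let $f$ satisfy (C) with $\alpha\ge0$.*

1. *If (S) holds, then $f$ is a sum of univariate functions, and Assumption 4.1 holds with $\rho=0$.*
2. *If $\Delta_i^2f\le\beta$ for all $i$, then Assumption 4.1 holds with $\rho=\beta-\alpha$. Under (L) one may take $\beta=2\beta_1$.*

The transient part of our bounds is

$$\operatorname{err}_n(V)=\min\Big\{\frac V{n+1},\ \min_\mu\Big(e^{-\mu n}V+\frac98\mu\rho K\Big)\Big\},$$

where $\mu$ ranges over $[0,1]$ subject to $\mu(\alpha+2\rho)\le\alpha$. It tends to zero as $n\to\infty$.

**Theorem 4.3 (convergence rate when $p^*$ is known).** *Let Assumption 4.1 hold, and put*

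$$\Gamma=\min\{\rho K/4,\ \beta_1\sqrt K\},$$

*with $\beta_1=\infty$ if (L) is not assumed. Let $x\in\mathbb Z_+^K$, $\|x-x^*\|_\infty\le c$, $\theta\in[0,1]$, and let $r\ge\theta c$ be an integer. Run TnRLE from $x$ on $B=B_\infty(x,r)\cap\mathbb Z_+^K$ with $\tau=0$. Then*

$$\mathbb E\operatorname{gap}(y_n)\le(1-\theta)\operatorname{gap}(x)+\Gamma+\operatorname{err}_n(V),\tag{3}$$

*where $V=\theta\operatorname{gap}(x)+\frac{\alpha+\rho}2K(\theta c+\frac12)^2$. In particular, some $y\in B$ satisfies*

$$\operatorname{gap}(y)\le(1-\theta)\operatorname{gap}(x)+\Gamma.\tag{4}$$

Under the first repair of Theorem 2.1, $\Gamma=0$. Under the second, $\Gamma\le\min\{K/2,\sqrt K\}$. Neither case needs a condition on $\Delta f(x^*)$.

Since $B$ is never searched exhaustively, we can afford $r\ge c$ and $\theta=1$. The limiting error is then at most $\Gamma$, with no factor $1/\theta$.

The theorem follows from the next lemma. For $y\in B$, let $t_i(y)$ and $v_i(y)$ be the mean and variance of the step $\xi$ when coordinate $i$ is chosen at $y$.

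**Lemma 4.4 (descent towards a fractional point).** *Let Assumption 4.1 hold. For $z,z'\in\mathbb Z_{\ge0}^K$ and $\theta\in[0,1]$, put*

$$q=\theta z+(1-\theta)z',\qquad F=\theta f(z)+(1-\theta)f(z').$$

*Suppose that $q$ lies in the convex hull of $B$ and that, for some $\Gamma\ge0$,*

$$\sum_i\big[\rho v_i(y)+\tau(q_i-y_i-t_i(y))\big]\le\Gamma\qquad\text{for all }y\in B.\tag{5}$$

*Then $\mathbb Ef(y_n)\le F+\Gamma+\operatorname{err}_n(V)$ for every*

$$V\ge(f(x)-F)_++\tfrac{\alpha+\rho}2K\big(\|x-q\|_\infty+\tfrac12\big)^2 .$$

Now let the graph range over all simple graphs, with ranks at most $R$. Treating this as rank selection on the complete graph gives the error $\rho L/4$, which is quadratic in $N$. A positive $\tau$ removes this dependence.

**Theorem 4.5 (convergence rate when $p^*$ is unknown).** *Let $f$ satisfy Assumption 4.1 on $\mathbb Z_{\ge0}^L$, and let $0<M\le L/2$. Run TnRLE in dimension $L$ on $B=\{0,\dots,R\}^L$ with $\tau=\rho(1-2M/L)$. Then every structure $z\in B$ with $\|z\|_1\le M$ satisfies*

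$$\mathbb Ef(y_n)\le f(z)+\rho M\Big(1-\frac ML\Big)+\operatorname{err}_n(V).$$

*Here $V=(f(x)-f(z))_++\frac{\alpha+\rho}2L(R+\frac12)^2$, and $L$ replaces $K$ in $\operatorname{err}_n$.*

For instance, if the optimum is an unknown ring or tree with bounded ranks, the limiting error is $O(\rho N)$. The output itself may be any structure in $B$.

Under (S) the problem can be solved exactly for any family of graphs, including the permutations of a template.

**Proposition 4.6 (exact search under the original smoothness).** *Let $f$ be convex and satisfy (S).*

1. *If $p^*$ is known, one forward pass of TnALE with integer radius $r\ge\max\{1,\theta c\}$ attains (4) with $\Gamma=0$. After $\lceil c/r\rceil$ passes it is at a minimizer.*
2. *For any family $\mathbb P$ and ranks at most $R$, problem (1) can be solved exactly with $O(L\log 2R)$ evaluations of feasible structures.*

### 4.2. Evaluation Efficiency

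By (3), the bound (4) is met in expectation, up to $\varepsilon$, after $K\lceil V/\varepsilon\rceil$ updates. No low-rank hypothesis is involved. Strong convexity makes the dependence on $V$ logarithmic.

**Corollary 4.7 (evaluations of TnRLE).** *Let $f$ satisfy (C) and $\Delta_i^2f\le\beta$, where $0<\alpha<\beta$, and let $0<\varepsilon\le1$. With $\theta=1$ and $\rho=\beta-\alpha$, TnRLE reaches expected gap at most $(1+\varepsilon)\rho K/4$ within*

$$O\Big(K\Big(\frac\beta\alpha+\frac1\varepsilon\Big)\log\Big(2+\frac V{\varepsilon\rho K}\Big)\Big)$$

*evaluations.*

Replacing $1+\varepsilon$ by $1-\varepsilon$ makes the cost exponential, even for algorithms that may evaluate $f$ anywhere on the lattice.

**Theorem 4.8 (optimality of the error).** *Let $\alpha\ge0$, $\rho>0$, $0<\varepsilon\le1$ and $\eta=\varepsilon/10$. Let $M$ be an integer with $8\eta^{-4}\le M\le K/2$. Consider any randomized algorithm that makes at most $T$ evaluations and outputs a lattice point $y$.*

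1. *There are $f:\mathbb Z^K\to\mathbb R_+$ satisfying (C) and $\Delta_i^2f\le\alpha+\rho$, and $z\in\{0,1\}^K$ with $\|z\|_1=M$, such that*
$$f(y)-f(z)\ge(1-\varepsilon)\rho M(1-M/K)$$
*with probability at least $1-(T+1)e^{-\eta^4M/2}$.*
2. *For $\eta=1/10$, $M=\lfloor K/2\rfloor$ and any $\beta_1>0$, the same holds with a convex $f$ satisfying (L) and with the right-hand side $10^{-6}\beta_1\sqrt K$.*

With $K=L$, part 1 matches Theorem 4.5. For Theorem 4.3, translate the lattice by $\mathbf 1$ and take $M=\lfloor K/2\rfloor$, so that $M(1-M/K)\ge(1-K^{-2})K/4$.

Finally, the limiting error $\Gamma$ cannot be obtained by analyzing TnALE more carefully.

**Proposition 4.9 (monotone search stalls).** *Let $4\mid K$ and let $c\ge2$ be even. There are an $f$ satisfying Assumption 4.1 with $\alpha=0$ and $\rho=4$, and a point $x$ with $\|x-x^*\|_\infty=c$ and $\operatorname{gap}(x)=Kc/16$, with the following property. Every nonzero move from $x$ that has radius one, or that changes a single rank, increases $f$.*

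On this objective TnALE stays at gap $Kc/16$ for every radius, while the limiting error of TnRLE is at most $K$. Taking $r=1$ and $\theta=1/c$ also shows that the existence statement (4) needs an additive term of at least $\rho K/64$.

## 5. Concluding Remarks

Under convexity with finite gradients, the smallest worst-case error attainable with subexponentially many evaluations is asymptotically $\rho K/4$ for rank selection and $\rho M(1-M/L)$ for topology selection. One coordinate method attains both.

**Limitation.** As in Li et al. (2023), convexity is an assumption. We do not prove it for practical TN losses, and we report no experiments. TnRLE needs an upper bound on $\rho$. Permutation search is covered only under (S), and Proposition 4.6(2) bounds evaluations rather than running time.

## Appendix A. Proofs

We repeatedly use an elementary fact.

$(\ast)$ *If a function on an integer interval vanishes at $0$ and $1$ and has nonnegative second differences, then it is nonnegative.*

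Indeed, its increments are nonnegative to the right of $1$ and nonpositive to the left of $0$.

### A.1. Analysis of descent steps

**Proof of Lemma 4.2.** For $i\ne j$ we have $Q(e_i+e_j)=0$. Thus (C) and (S) together give

$$\Delta_i\Delta_jf(x)=D_f(x,x+e_i+e_j)=0 .$$

Hence $\Delta_if$ depends only on $x_i$, and $f=\sum_ia_i(x_i)$. Also $\Delta^2a_i(x_i)=D_f(x,x+2e_i)\ge\alpha$. This proves part 1 with $g=0$.

For part 2, note that $D_Q(x,y)=Q(y-x)$. So $g=f-\alpha Q$ is convex and $\Delta_i^2g\le\beta-\alpha$. Take $a_i(k)=\alpha\binom k2$. Under (L) we have $|\Delta_if|\le\beta_1$, hence $\Delta_i^2f\le2\beta_1$. ∎

**Lemma A.1 (flattened fibers).** *Under Assumption 4.1, for all $y,z\in\mathbb Z_{\ge0}^K$ and all integers $k\ge-y_i$,*

$$f(y+ke_i)-f(y)\le s_{y,i}(k)+\rho\binom k2,\tag{6}$$

$$f(z)-f(y)\ge\sum_is_{y,i}(z_i-y_i).\tag{7}$$

*Proof.* By (2), fact $(\ast)$ applies to $s(k)+\rho\binom k2-h(k)$. This gives (6).

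Next put $m_i(k)=k\Delta_ig(y)+a_i(y_i+k)-a_i(y_i)$. Convexity of $g$ gives $f(z)-f(y)\ge\sum_im_i(z_i-y_i)$. The functions $m_i$ and $s_{y,i}$ agree at $0$ and $1$. Moreover $\Delta^2m_i\ge\alpha$, and

$$\Delta^2m_i(k)=\Delta^2h(k)-\Delta_i^2g(y+ke_i)\ge\Delta^2h(k)-\rho .$$

So $m_i\ge s_{y,i}$ by $(\ast)$, which proves (7). ∎

**Proof of Lemma 4.4.**

*Step 1: the potential.* For real $d$ define

$$u(d)=\sum_{j\ge1}(|d|-j)_+,\qquad w(d)=\frac\rho2\Big(d+\frac12\Big)^2+\alpha u(d).$$

Put $U(y)=\sum_iu(y_i-q_i)$ and $W(y)=\sum_iw(y_i-q_i)\ge0$.

Comparison with an integral gives $u(d)\le d^2/2$, so

$$f(x)-F+W(x)\le V.\tag{8}$$

On $[0,\infty)$, $u$ is the linear interpolant of the convex function $d(d-1)/2$ at the integers. Thus $u(d)\ge|d|(|d|-1)/2$. Also $u(d)\ge|d|-1$. Adding these gives $\frac12(d+\frac12)^2\le2u(d)+\frac98$. For every admissible $\mu$ we therefore have

$$\alpha U\ge\mu W-\tfrac98\mu\rho K.\tag{9}$$

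*Step 2: one coordinate.* Fix $y$ and $i$. Write $s=s_{y,i}$, $t=t_i(y)$, $v=v_i(y)$ and $d=y_i-q_i$. By hypothesis, $-d\in J$.

Optimality of $t$ gives a subgradient $\sigma\in\partial s(t)$ such that

$$(\sigma+\tau+\rho t)(b-t)\ge0\qquad\text{for all }b\in J.\tag{10}$$

The slope of $s$ rises by at least $\alpha$ at each interior integer. Therefore

$$s(b)-s(t)-\sigma(b-t)\ge\alpha\sum_j|b-j|,$$

where the sum runs over the integers $j$ strictly between $t$ and $b$. Since $\xi$ is an integer with $|\xi-t|<1$, these include all integers strictly between $\xi$ and $b$. The sum is thus at least $u(\xi-b)$ for either value of $\xi$. Taking $b=-d$ and using (10), we obtain

$$s(-d)\ge s(t)+(\tau+\rho t)(d+t)+\alpha\,\mathbb Eu(d+\xi).\tag{11}$$

Because $s$ is affine between consecutive integers, $\mathbb Es(\xi)=s(t)$. Inequality (6) and direct expansion now give

$$\mathbb Ef(y+\xi e_i)-f(y)\le s(t)+\tfrac\rho2\mathbb E(\xi^2-\xi),$$

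$$\mathbb Ew(d+\xi)-w(d)=\rho dt+\tfrac\rho2\mathbb E(\xi^2+\xi)+\alpha\,\mathbb Eu(d+\xi)-\alpha u(d).$$

Add these two lines, substitute $\mathbb E\xi^2=t^2+v$, and apply (11). The result is

$$\mathbb E(f+W)(y+\xi e_i)-(f+W)(y)\le s(-d)-\alpha u(d)+\rho v-\tau(d+t).\tag{12}$$

*Step 3: averaging over coordinates.* Apply (7) to $z$ and to $z'$. Convexity of the flattened fibers then gives

$$\sum_is_{y,i}(q_i-y_i)\le F-f(y).$$

Put $\Gamma'=\Gamma+\frac98\mu\rho K$. Averaging (12) over $i$ and using (5) and (9), we find that the next iterate $y'$ satisfies

$$\mathbb E(f+W)(y')\le(f+W)(y)-\frac1K\big(f(y)-F-\Gamma'+\mu W(y)\big).$$

*Step 4: iteration.* Let $x_0=x,x_1,\dots,x_{nK}$ be the iterates. Put

$$A_j=\mathbb Ef(x_j)-F-\Gamma',\qquad Z_j=A_j+\mathbb EW(x_j),\qquad\nu=1-\mu/K .$$

Step 3 says that $Z_{j+1}\le\nu Z_j-\frac{1-\mu}KA_j$.

The number $A=\mathbb Ef(y_n)-F-\Gamma'$ is at most every $A_j$, and hence at most $Z_{nK}$. Unrolling the recursion and using (8) gives

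$$A\Big(1+\frac{1-\mu}K\sum_{j=0}^{nK-1}\nu^j\Big)\le\nu^{nK}V .$$

For $\mu=0$ this yields $A\le V/(n+1)$. For every admissible $\mu$ it yields $A\le e^{-\mu n}V$. ∎

**Proof of Theorem 4.3.** Apply Lemma 4.4 with $z=x^*$ and $z'=x$. Then $q\ge\mathbf 1$ and $\|q-x\|_\infty\le\theta c\le r$, so $q$ is in the convex hull of $B$. Also $f(x)-F=\theta\operatorname{gap}(x)$. It remains to check (5).

Since $v_i\le1/4$, we have $\sum_i\rho v_i\le\rho K/4$.

Suppose now that (L) holds. Use (10) with $b=0$, the fact that $\Delta_if(y)\in\partial s(0)$, and monotonicity of $\partial s$. These give

$$\rho t_i^2\le-\sigma t_i\le-\Delta_if(y)\,t_i .$$

The rounding variance satisfies $v_i\le|t_i|$, so $\rho v_i\le|\Delta_if(y)|$.

Assumption 4.1 makes $f$ convex. Since $y\ge\mathbf 1$, the point $y+\operatorname{sign}\Delta f(y)$ lies in its domain. Hence

$$\sum_i\rho v_i\le\|\Delta f(y)\|_1\le f\big(y+\operatorname{sign}\Delta f(y)\big)-f(y)\le\beta_1\sqrt K .$$

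This proves (3). Since $\min_Bf\le\mathbb Ef(y_n)$, letting $n\to\infty$ proves (4). ∎

**Proof of Theorem 4.5.** Apply Lemma 4.4 with $q=z$, and put $\pi=M/L\le1/2$. Let $b$ be the fractional part of the nonnegative number $y_i+t_i$. Since $(b-\pi)^2\ge0$,

$$v_i=b(1-b)\le\pi^2+(1-2\pi)b\le\pi^2+(1-2\pi)(y_i+t_i).$$

As $\tau=\rho(1-2\pi)$, the left side of (5) is at most

$$\rho\pi^2L+\tau\|z\|_1\le\rho\pi M+\rho(1-2\pi)M=\rho M(1-\pi).\qquad∎$$

**Proof of Proposition 4.6.** By Lemma 4.2, $f$ is a sum of convex univariate functions.

(1) A forward pass minimizes each summand over its window, and hence minimizes $f$ over $B$. So it attains (4). Each update either reaches a minimizer of its summand on $\mathbb Z_+$ or moves $r$ steps towards $x_i^*$. Thus $\lceil c/r\rceil$ passes suffice.

(2) Write $f(y)=\sum_{e=1}^La_e(y_e)$, and let $E(p)$ be the edge set of $p$. For each edge $e$ that occurs in some $p\in\mathbb P$, fix such a $p$ and vary only the rank of $e$. Bisection on the sign of $\Delta a_e$ finds a minimizer $r_e\in\{1,\dots,R\}$ with $O(\log2R)$ evaluations.

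The ranks $r_e$ are optimal on every graph $p$, where they give the value

$$f(0)+\sum_{e\in E(p)}\big(a_e(r_e)-a_e(0)\big).$$

This value is affine in the indicator vector of $E(p)$. Evaluate it on at most $L+1$ members of $\mathbb P$ whose indicators affinely span all the others. This determines it on all of $\mathbb P$. ∎

### A.2. Evaluation efficiency

**Proof of Corollary 4.7.** Take $\mu=\min\{\alpha/(2\beta),\varepsilon/9\}$, which is admissible because $\alpha+2\rho\le2\beta$. Then $\frac98\mu\rho K\le\varepsilon\rho K/8$. Take the least $n$ with $e^{-\mu n}V\le\varepsilon\rho K/8$ and apply (3). By Remark 3.2, the run costs at most $2nK+1$ evaluations. ∎

**Proof of Theorem 4.8.**

*Step 1: construction.* Put

$$\pi=M/K,\qquad\omega=\frac1{\eta M},\qquad\kappa=\frac8{\eta^3M}.$$

The bound on $M$ gives $\omega,\kappa\le\eta$. The function $\varphi(k)=\tanh(\eta k)/\eta$ satisfies

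$$0\le\Delta\varphi\le1,\quad|\Delta^2\varphi|\le\eta,\quad|\varphi|\le1/\eta,\quad\varphi(0)=0,\quad\varphi(1)\ge1-\eta .$$

Let $\psi$ be the convex $C^1$ function that vanishes on $(-\infty,\eta M]$, whose derivative rises linearly from $0$ to $1$ on $[\eta M,2\eta M]$ and equals $1$ afterwards. Then $\psi'$ is $\omega$-Lipschitz and $\psi(b)\ge b-2\eta M$.

For a set $H$ of $M$ coordinates, define on $\mathbb Z^K$

$$\ell(y)=\sum_i(\mathbf 1_{i\in H}-\pi)\varphi(y_i),\qquad\Psi=\psi\circ\ell,$$

$$g_0(y)=(1+3\eta)Q(y)+\frac\kappa2\Big(\sum_iy_i-M\Big)^2,\qquad g_H=g_0-\Psi .$$

We have $g_0\ge0$ and $0\le\Psi\le K/\eta$. At the indicator vector $z$ of $H$, we have $g_0(z)=0$. Since $\pi\le1/2$,

$$g_H(z)\le-(1-\eta)M(1-\pi)+2\eta M\le-(1-5\eta)M(1-\pi).\tag{13}$$

*Step 2: $g_H$ is convex.* Fix $x,y\in\mathbb Z^K$. Put $d=y-x$ and $S=\sum_id_i$, and abbreviate $Q(d)$ to $Q$. Direct expansion gives

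$$D_{g_0}(x,y)=(1+3\eta)Q+\kappa\binom S2 .$$

We must show that $D_\Psi(x,y)$ is no larger. If $d=e_i$ for some $i$, both sides vanish, so assume otherwise.

Let $P_\pm=\sum_i(\pm d_i)_+$. Then $P_-\le Q$ and $P_+=P_-+S$. Each difference $\varphi(y_i)-\varphi(x_i)$ lies between $0$ and $d_i$. Hence

$$-\pi P_+-(1-\pi)P_-\le\ell(y)-\ell(x)\le(1-\pi)P_++\pi P_-,$$

and so

$$|\ell(y)-\ell(x)|\le Q+S_+.\tag{14}$$

Define $\mathcal R(b)=\psi(\ell(x)+b)-\psi(\ell(x))-\psi'(\ell(x))\,b$. It satisfies $0\le\mathcal R(b)\le\min\{|b|,\omega b^2/2\}$, and

$$D_\Psi(x,y)=\psi'(\ell(x))\,D_\ell(x,y)-\sum_id_i\,\mathcal R(\Delta_i\ell(x))+\mathcal R(\ell(y)-\ell(x)).$$

Fact $(\ast)$ and $|\Delta^2\varphi|\le\eta$ give $|D_\varphi(x_i,y_i)|\le\eta\binom{d_i}2$. So the first term is at most $\eta Q$. Since $|\Delta_i\ell|\le1$, the second term is at most $\omega P_-/2\le\eta Q$. For the third term there are two cases.

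- If $S\le\eta Q$, then (14) bounds it by $(1+\eta)Q$.
- If $S>\eta Q$, then $S\ge1$ and (14) gives $|\ell(y)-\ell(x)|\le2S/\eta$. The term is then at most $2\omega S^2/\eta^2=\kappa S^2/4$. For $S\ge2$ this is at most $\kappa\binom S2$. For $S=1$ we have $Q\ge1$, because $d$ is not one of the $e_i$, and so $\kappa/4\le Q$.

In all cases $D_\Psi\le D_{g_0}$, as required.

*Step 3: curvature.* Convexity of $\psi$ gives

$$\Delta_i^2\Psi(x)\ge\psi'(\ell(x+e_i))\,\Delta_i^2\ell(x)\ge-\eta .$$

Thus $\Delta_i^2g_H\le1+3\eta+\kappa+\eta\le1+5\eta$. Set

$$f_H=\frac\rho{1+5\eta}\,g_H+\alpha Q(\cdot)+\frac{\rho K}\eta,$$

and define $f_0$ from $g_0$ in the same way. Each $f_H$ is positive, satisfies (C), and has $\Delta_i^2f_H\le\alpha+\rho$. It is coercive, so its minimum is attained.

*Step 4: $H$ stays hidden.* We use the following inequality of Hoeffding (1963, Theorems 2 and 4). If $X$ is the sum of $M$ draws without replacement from a list of numbers in an interval of length $b$, then

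$$\Pr(X-\mathbb EX\ge a)\le e^{-2a^2/(Mb^2)}\qquad(a>0).$$

For fixed $y$ and uniformly random $H$, the value $\ell(y)$ is such a centered sum with $b=2/\eta$. Therefore

$$\Pr(\Psi(y)\ne0)\le e^{-\eta^4M/2}.$$

Fix the algorithm's random bits and run it on $f_0$. Its queries and its output are at most $T+1$ points, and they do not depend on $H$. With probability at least $1-(T+1)e^{-\eta^4M/2}$, the function $\Psi$ vanishes at all of them.

In that event the run on $f_H$ is identical, and its output satisfies $g_H(y)=g_0(y)\ge0$. Since $Q(y)\ge0=Q(z)$, inequality (13) yields

$$f_H(y)-f_H(z)\ge\frac{1-5\eta}{1+5\eta}\,\rho M(1-\pi)\ge(1-\varepsilon)\rho M(1-\pi).$$

Averaging over the random bits shows that some fixed $H$ achieves the stated probability. This proves part 1.

*Step 5: the Lipschitz case.* Take $\eta=1/10$ and $M=\lfloor K/2\rfloor$. Along any edge of the cube $\{0,1\}^K$, the function $g_H$ changes by at most $C=2\kappa M+1=16001$. Let $\bar y$ denote $y$ with each entry clipped to $[0,1]$, and put

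$$\tilde g(y)=g_H(\bar y)+C\|y-\bar y\|_1 .$$

Then $|\Delta_i\tilde g|\le C$ everywhere, so $\tilde g$ satisfies (L) with constant $C\sqrt K$.

To prove that $\tilde g$ is convex, fix $x,y$. Put $\gamma_i=\Delta_ig_H(\bar x)$ if $\bar x_i=0$, and $\gamma_i=C$ otherwise. Pass from $\bar x$ to the entrywise maximum of $\bar x$ and $\bar y$ using Step 2, and then down to $\bar y$ along edges of the cube. This gives

$$g_H(\bar y)-g_H(\bar x)\ge\sum_i\gamma_i(\bar y_i-\bar x_i).$$

The univariate function $\chi_i(k)=\gamma_i\bar k+C|k-\bar k|$ has successive slopes $-C\le\gamma_i\le C$, so it is convex. Checking the cases $x_i<0$, $x_i=0$ and $x_i\ge1$ shows that $\Delta\chi_i(x_i)=\Delta_i\tilde g(x)$. Hence

$$\tilde g(y)-\tilde g(x)\ge\sum_i\big(\chi_i(y_i)-\chi_i(x_i)\big)\ge\langle\Delta\tilde g(x),y-x\rangle .$$

Take $f=\beta_1(\tilde g+2K/\eta)/(C\sqrt K)$. Step 4, applied to the clipped points, shows that the output has $\tilde g(y)\ge0$ with the same probability. By (13), $\tilde g(z)\le-M/4\le-K/12$. Therefore

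$$f(y)-f(z)\ge\frac{\beta_1\sqrt K}{12C}\ge10^{-6}\beta_1\sqrt K .\qquad∎$$

**Proof of Proposition 4.9.** Put $m=c/2$. Let $f$ be the sum, over $K/4$ disjoint blocks of four ranks, of

$$|x_1+x_2-m-2|+|x_1+x_3-m-2|+|x_2+x_3+x_4-2m-3|+\tfrac12x_1 .$$

Each term is a convex function of a sum of coordinates, so $f$ is convex. Each rank occurs in at most two absolute values, so $\Delta_i^2f\le4$.

Let $x$ equal $(m+1,1,1,2m+1)$ on every block, and let $x^*$ equal $(1,m+1,m+1,1)$. All absolute values vanish at both points. Thus $x^*$ is a minimizer over $\mathbb Z_+^K$, and $\operatorname{gap}(x)=Km/8=Kc/16$.

A move within a block keeps all three absolute values at zero only if it is an integer multiple of $(1,-1,-1,2)$. So a nonzero move of radius one adds at least $1$ to them in each block it touches, and saves at most $1/2$ there. Changing a single rank by $k\neq0$ adds at least $|k|$ and saves at most $|k|/2$. ∎
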